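\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Minimax Cost of a Gaussian Adjoint Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction methods such as the Chambolle--Pock iteration are often run with an accurate forward operator $A$ and the adjoint of a cheaper surrogate $V$. Existing results describe what this does to particular iterations. We ask how accurately \emph{any} algorithm can reconstruct when $A^*$ is unavailable.

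We answer this for an arbitrary matrix $V$ and an arbitrary compact star-shaped signal class, when $A-V$ has independent $\mathcal N(0,\nu^2)$ entries and the data carry white noise of level $\delta\ge0$. The mismatch then acts as extra noise that is proportional to the reconstruction error. Up to a factor $1\pm\eps$, accuracy $r$ is attainable exactly if the minimax risk of the matched problem for $V$, at noise level $\sqrt{\delta^2+\nu^2r^2}$, is at most $r$. Both directions assume that the number of evaluations of $A$ stays below an effective dimension of the problem. The lower bound covers all adaptive randomized algorithms. The upper bound needs logarithmically many evaluations, and assumes that a small fraction of the data is essentially pure noise. We also derive a scalar equation for the error of computed fixed points of the mismatched iteration. For noise-free data and injective $V$ we find the asymptotically exact error floor on balls and, for polynomially decaying singular values, on Sobolev ellipsoids. In both cases a quadratic penalty attains it.
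\end{abstract}

\section{Introduction}\label{sec:intro}

Many imaging tasks ask for an unknown $\xd\in\RR^n$ from indirect and noisy data $b\approx A\xd$ with $A\in\RR^{m\times n}$. A common approach is to minimize $F(Ax)+G(x)$ with $F=\frac12\norm{\cdot-b}^2$ and a convex penalty $G$, for instance by the method of Chambolle and Pock~\cite{CP}. In tomography the adjoint of an accurate forward operator may be expensive or not implemented, and the adjoint of a simpler operator $V$ takes its place~\cite{ZG}. The iteration becomes
\begin{equation}\label{eq:cp}
\begin{split}
x^{i+1}&=\prox_{\tau G}(x^i-\tau V^*y^i),\\
y^{i+1}&=\prox_{\sigma F^*}\bigl(y^i+\sigma A(x^{i+1}+\omega(x^{i+1}-x^i))\bigr).
\end{split}
\end{equation}
Lorenz and Schneppe~\cite{LS} proved that \eqref{eq:cp}, with suitable steps, converges linearly to a fixed point if one exists and the strong convexity constants satisfy $\gamma_G\gamma_{F^*}>2\norm{A-V}^2$. They also bounded the distance from this point to the minimizer. Other iterations and weaker conditions are treated in~\cite{EH,CCPS,NS,PR}.

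Each of these results concerns a given algorithm. They do not tell us how much of the error is caused by the algorithm and how much is the unavoidable price of not having $A^*$. Nor do they tell us how many evaluations of the expensive operator are really needed. In this paper we settle both questions for an unstructured random mismatch, with no randomness in the surrogate or in the signal.

Let $V\in\RR^{m\times n}$ be any known matrix, let $\nu>0$ and $\delta\ge0$, and let
\begin{equation}\label{eq:model}
A=V+\nu Z,\qquad b=A\xd+\delta w,
\end{equation}
where all entries of $Z$ and $w$ are independent standard Gaussians. A \emph{method with $N$ calls} receives $b$, evaluates $Ah_1,\dots,Ah_N$ at adaptively chosen vectors, and returns a vector $\hat x$. It may be randomized, it knows $V$, $\nu$, $\delta$ and the signal class, and its computing time and memory are unlimited. In particular, $N$ steps of \eqref{eq:cp} form such a method. The only thing withheld is $A^*$, and the following example shows what one could do with it.

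\begin{example}[No error floor with the true adjoint]\label{ex:adjoint}
Let $\delta=0$ and $m\ge3n$. With probability tending to one as $m\to\infty$, we have $\norm Z\le2\sqrt m$, and the part of $Z$ orthogonal to the range of $V$ has smallest singular value at least $\sqrt m/5$. Then $\nu\sqrt m\norm x\le5\norm{Ax}$ and $\norm{Vx}\le11\norm{Ax}$ for all $x$. So $A^*A$ and the known matrix $V^*V+\nu^2mI$ are equivalent up to absolute constants. Preconditioned gradient descent with $A$ and $A^*$ therefore converges to $\xd$ at an absolute linear rate, whatever $V$ is.
\end{example}

Without $A^*$ there is in general a floor, and we describe it by two classical quantities of the \emph{matched} problem for $V$. Let the signal class $\cK\subset\{x:\norm x\le B\}$ be compact and star-shaped about $0$. Every compact convex set containing $0$ qualifies. With a standard Gaussian $g\in\RR^m$, the minimax risk at noise level $s$ and the modulus of continuity are
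\begin{align*}
\cR(s)&=\inf_T\sup_{x\in\cK}\bigl(\EE\norm{T(Vx+sg)-x}^2\bigr)^{1/2},\\
\Omega(t)&=\sup\{\norm{x-x'}: x,x'\in\conv\cK,\ \norm{V(x-x')}\le t\}.
\end{align*}
The infimum is over all \emph{estimators}, that is, measurable and possibly randomized maps $T:\RR^m\to\RR^n$. Finally, put
\[
s(t)=\sqrt{\delta^2+\nu^2t^2}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps<1$, $0<r\le B$, $N\ge1$ and $M=60mB/(\eps r)$, and suppose that
\begin{equation}\label{eq:H}
\Omega\bigl(C\eps^{-2}s(r)\sqrt{N\log M}\bigr)<\eps r/10.
\end{equation}
\begin{enumerate}
\item[(a)] If $\cR(s(r))\ge(1+\eps)r$, then for every method with $N$ calls there is an $\xd\in\cK$ with
\[
\PP(\norm{\hat x-\xd}\le r)\le e^{-N}.
\]
\item[(b)] Let $\cR(s(r))\le(1-\eps)r$ and $N\ge10\eps^{-1}\log(B/r)$. Suppose that there is an orthogonal projection $P_0$ on $\RR^m$ with
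\begin{equation}\label{eq:red}
\operatorname{rank}P_0\ge\eps m\qquad\text{and}\qquad\norm{P_0Vx}\le s(r)\quad\text{for all }x\in\cK.
\end{equation}
Then there is a method with $N$ calls such that $\PP(\norm{\hat x-\xd}\le r)\ge1-e^{-N}$ for every $\xd\in\cK$.
\end{enumerate}
\end{theorem}

The ratio $\cR(s(r))/r$ is nonincreasing in $r$, see \eqref{eq:scale}. Under the hypotheses of the theorem, the attainable and the unattainable accuracies are thus separated by the equation
\begin{equation}\label{eq:law}
r=\cR\bigl(\sqrt{\delta^2+\nu^2r^2}\bigr).
\end{equation}
If $V$ is used in both directions, the data have noise level $s(\norm{\xd})$. Logarithmically many calls to $A$ replace the norm of the signal in this expression by the norm of the error. Further calls gain nothing as long as \eqref{eq:H} holds.

Some limit on $N$ is necessary, because $n$ calls reveal $A$. White noise of level $s$ has norm about $s\sqrt L$ in $L$ dimensions, so \eqref{eq:H} says roughly that the noise in $N\log M$ directions cannot cause an error comparable to $r$. For the well-conditioned problems in Section~\ref{sec:quad} it permits $N$ of order $n/\log m$. Condition \eqref{eq:red} is used only to estimate the current noise level. It holds if $\operatorname{rank}V\le(1-\eps)m$, or if $\eps m$ of the singular values of $V$ are at most $s(r)/B$. The examples in Section~\ref{sec:examples} do not need it. The method in (b) is built from a nearly minimax estimator and need not be computationally efficient.

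We know of no earlier characterization of this kind, but several lines of work are close. Derezi\'nski, Epperly and Meyer~\cite{DEM} show that a random orthogonal system cannot be solved with $o(n)$ forward products; see also~\cite{HHT}. There no surrogate is available. Minimax rates for operators observed in white noise, without access to the true operator, are due to Efromovich and Koltchinskii~\cite{EK} and Hoffmann and Rei\ss~\cite{HR}. Treating model error as noise is the approximation error approach of~\cite{KS}. The iteration behind (b) is a defect correction~\cite{St}, and related updates of the model error appear in~\cite{CDSS,ASH}. Equation \eqref{eq:law} resembles the state evolution of approximate message passing~\cite{BM}, whose link to minimax denoising was proposed in~\cite{DJM}. Optimality of message passing among first-order methods with a fixed number of steps is proved in~\cite{CMW,MW}. Those results use the exact adjoint of a matrix with independent centered entries, whereas our $V$ may be as structured and as ill-conditioned as one likes.

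Section~\ref{sec:prelim} reformulates the fixed points of \eqref{eq:cp} and collects the probabilistic tools. Section~\ref{sec:bounds} determines the error of variational reconstructions and then proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} solves \eqref{eq:law} in two cases, and Section~\ref{sec:concl} lists what remains open.

All vector norms are Euclidean. For matrices, $\norm\cdot$ is the operator norm, $\norm\cdot_F$ the Frobenius norm and $V^+$ the pseudoinverse. The letters $g,g',g_j$ denote independent standard Gaussian vectors in $\RR^m$, and $\varphi_a$ is the density of $ag$. We write $t\vee r=\max\{t,r\}$. We use Gaussian concentration freely: if $f$ is $\Lambda$-Lipschitz, then each of the events $\pm(f(g)-\EE f(g))\ge\Lambda t$ has probability at most $e^{-t^2/2}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reformulation with corrected data}

For $h\in\RR^n$ define the \emph{corrected data}
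\[
y(h)=b-(A-V)h,
\]
which cost one call. For a proper, convex and lower semicontinuous $G$ let
\[
T_G(y)\in\argmin_x\ \tfrac12\norm{Vx-y}^2+G(x)
\]
be the matched reconstruction. It can be computed by the ordinary Chambolle--Pock method with $V$ and $V^*$. If $G$ is $\gamma_G$-strongly convex, then $d=T_G(y)-T_G(y')$ satisfies $\gamma_G\norm d^2+\norm{Vd}^2\le\scp{y-y'}{Vd}$. Hence $T_G$ is Lipschitz with constant $1/(2\sqrt{\gamma_G})$.

A vector $x$ is the primal part of a fixed point of \eqref{eq:cp} exactly if $-V^*(Ax-b)\in\partial G(x)$. Since $Ax-b=Vx-y(x)$, this means $x=T_G(y(x))$ whenever minimizers are unique. So \eqref{eq:cp} has the same primal fixed points as the defect correction
\begin{equation}\label{eq:dc}
x^0=0,\qquad x^{k+1}=T_G(y(x^k)).
\end{equation}

The following lemma describes the corrected data along the run of any method. It is a one-sided case of the conditioning technique of~\cite{Bo,BM}.

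\begin{lemma}\label{lem:rep}
Fix $\xd$ and a method with $N$ calls, and put $h_0=0$ and $h_{N+1}=\hat x$. On a possibly enlarged probability space there are a standard Gaussian matrix $\Gamma\in\RR^{m\times(N+2)}$ and random vectors $\alpha_j$ such that
\[
y(h_j)=V\xd+\Gamma\alpha_j,\qquad\norm{\alpha_j}=s(\norm{h_j-\xd}),\qquad j=0,\dots,N+1.
\]
\end{lemma}

\begin{proof}
Let $\tilde Z=(Z,w)$ and $v_j=(\nu(\xd-h_j),\delta)\in\RR^{n+1}$. Then $y(h_j)=V\xd+\tilde Zv_j$. Moreover $b=V\xd+\tilde Zv_0$ and $Ah_j=Vh_j+\tilde Zv_0-\tilde Zv_j$. Given the internal randomness of the method, $v_j$ is therefore a function of $\tilde Zv_0,\dots,\tilde Zv_{j-1}$.

Apply Gram--Schmidt to $v_0,v_1,\dots$. Given the products observed so far, $\tilde Z$ is still standard Gaussian on the orthogonal complement of the vectors used so far. So the image of each new unit vector is a standard Gaussian vector independent of the past, and we take it as the next column of $\Gamma$. If $v_j$ yields no new unit vector, we take an independent Gaussian column instead. Let $\alpha_j$ be the coordinate vector of $v_j$, with zeros in these unused positions.
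\end{proof}

\subsection{Gaussian estimates}

The vectors $\alpha_j$ depend on $\Gamma$, so we need a bound that is uniform in $\alpha$.

\begin{lemma}\label{lem:unif}
Let $f:\RR^m\to\RR$ be $\Lambda$-Lipschitz, let $\Gamma\in\RR^{m\times K}$ be standard Gaussian, and let $0<s\le\bar s$ and $M\ge3\sqrt m\,\bar s/s$. With probability at least $1-3M^{-K}$,
\[
\bigl|f(\Gamma\alpha)-\EE f(\norm\alpha g)\bigr|\le9\Lambda\,(\norm\alpha\vee s)\sqrt{K\log M}\qquad\text{for all }\norm\alpha\le\bar s,
\]
where the expectation is over $g$ only.
\end{lemma}

\begin{proof}
The ball of radius $\bar s$ has an $s/\sqrt m$-net with at most $M^K$ points. Except with probability $2M^{-K}$, the deviation at every net point $\alpha'$ is at most $2\Lambda\norm{\alpha'}\sqrt{K\log M}$. Except with probability $M^{-K}$, we have $\norm\Gamma\le\sqrt m+\sqrt K+\sqrt{2K\log M}$. Passing from $\alpha$ to its nearest net point then changes the deviation by at most $\Lambda(\norm\Gamma+\sqrt m)s/\sqrt m\le5\Lambda s\sqrt{K\log M}$. Finally, $\norm{\alpha'}\le2(\norm\alpha\vee s)$.
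\end{proof}

General estimators are not Lipschitz. The next standard fact shows that added noise makes their success and failure probabilities regular.

\begin{lemma}\label{lem:smooth}
Let $\psi:\RR^m\to[0,1]$ be measurable and not almost everywhere zero, let $a>0$, and put $\pi(v)=\EE\psi(v+ag)$. Then $H=\sqrt{2\log(1/\pi)}$ is $1/a$-Lipschitz.
\end{lemma}

\begin{proof}
Let $d=\norm{v-v'}/a$. A Gaussian shift and H\"older's inequality give $\pi(v)\le\pi(v')^{1/p}e^{d^2/(2(p-1))}$ for every $p>1$. Thus $H(v')^2\le pH(v)^2+\frac p{p-1}d^2$. The infimum of the right side over $p$ is $(H(v)+d)^2$.
\end{proof}

\subsection{Estimators for the matched problem}

For $\lambda\ge1$ and $x\in\cK$ we have $x/\lambda\in\cK$. Replacing $T$ by $\lambda T(\cdot/\lambda)$ shows the first of the inequalities
\begin{equation}\label{eq:scale}
\cR(\lambda s)\le\lambda\cR(s),\qquad s(\lambda t)\le\lambda s(t),
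\end{equation}
and the second is immediate.

We say that $T$ is \emph{$(r,\pi)$-accurate at level $s$} if $\PP(\norm{T(Vx+sg)-x}\le r)\ge\pi$ for all $x\in\cK$. The next lemma turns an exponentially small success probability into an exponentially small failure probability, almost without loss. Splitting an observation by adding noise~\cite{Ne} and testing between convex sets through the modulus of continuity~\cite{Do} are known devices.

\begin{lemma}\label{lem:boost}
Let $0<\theta\le1/2$, $L\ge1$ and $\Omega(17s\sqrt L/\theta)<\eta$. If some estimator $T$ is $(r,e^{-L})$-accurate at level $s$, then some estimator is $(r+2\eta,1-3e^{-L})$-accurate at level $(1-\theta)s$.
\end{lemma}

\begin{proof}
Let $s'=(1-\theta)s$ and $y=Vx+s'g$ with $x\in\cK$. The vectors
\[
y_1=y+s'\sqrt\theta\,g',\qquad y_2=y-s'g'/\sqrt\theta
\]
are independent Gaussians with mean $Vx$. Their noise levels satisfy $s_1^2=(1+\theta)s'^2\le(1-\theta)s^2$ and $s_2^2=s_1^2/\theta\le s^2/\theta$.

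\emph{A list of candidates.} Let $a^2=s^2-s_1^2\ge\theta s^2$ and $J=\lceil e^{16L/\theta}\rceil$. Compute $x_j=T(y_1+ag_j)$ for $j\le J$, with independent runs of $T$. Let $\pi(y_1)$ be the probability, given $y_1$, that $\norm{x_1-x}\le r$, and let $H=\sqrt{2\log(1/\pi(y_1))}$. By Lemma~\ref{lem:smooth}, $H$ is a $\theta^{-1/2}$-Lipschitz function of the standardized noise in $y_1$.

Since $\EE\pi(y_1)\ge e^{-L}$, the event $\pi(y_1)\ge e^{-2L}$, that is, $H\le2\sqrt L$, has probability at least $e^{-L}-e^{-2L}\ge e^{-2L}$. The lower tail bound for $H$ forces $\EE H\le4\sqrt{L/\theta}$. By the upper tail bound, $H\le(4+\sqrt2)\sqrt{L/\theta}$, and hence $\pi(y_1)\ge e^{-15L/\theta}$, except with probability $e^{-L}$. In that case all $J$ candidates fail with probability at most $\exp(-e^{L/\theta})\le e^{-L}$.

\emph{Selection.} For $x_i\ne x_j$ let $D_{ij}(z)=\norm{z-x_i}^2-\norm{z-x_j}^2$, and consider the sets
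\[
\cK^0_{ij}=\{z\in\conv\cK:D_{ij}(z)\le0\},\qquad
\cK^1_{ij}=\{z\in\conv\cK:D_{ij}(z)\ge2\eta\norm{x_i-x_j}\}.
\]
The function $D_{ij}$ is affine with gradient of norm $2\norm{x_i-x_j}$. So these compact convex sets are at least $\eta$ apart, and their images under $V$ are more than $t=17s\sqrt L/\theta$ apart. Decide between them by the side on which $y_2$ lies of the hyperplane that bisects a shortest segment between the images. If one set is empty, decide for the other.

The list is independent of $y_2$. If $x$ belongs to one of the two sets, the decision is therefore wrong with probability at most $e^{-t^2/(8s_2^2)}\le e^{-36L/\theta}$. As $J^2\le e^{34L/\theta}$, no decision is wrong except with probability $e^{-L}$.

Discard $x_i$ if some test $(i,j)$ decides for $\cK^1_{ij}$, and return any remaining candidate, or $0$ if there is none. If no decision is wrong, a candidate $x_j$ nearest to $x$ remains. Every remaining $x_i$ then satisfies
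\[
\norm{x-x_i}^2-\norm{x-x_j}^2\le2\eta\norm{x_i-x_j}\le2\eta\bigl(\norm{x-x_i}+\norm{x-x_j}\bigr),
\]
so that $\norm{x-x_i}\le\norm{x-x_j}+2\eta$.
\end{proof}

The noise level of the corrected data depends on the unknown error. The last lemma of this section deals with that.

\begin{lemma}\label{lem:level}
Let $P_0$ be an orthogonal projection of rank $d\ge\eps m$ with $\norm{P_0Vx}\le s$ on $\cK$, and let $128/\eps\le L\le m$. If $T$ is $(r,1-3e^{-L})$-accurate at level $s$, then there is a single estimator that is $(r,1-5e^{-\eps L/64})$-accurate at every level $a\in[0,s]$.
\end{lemma}

\begin{proof}
Given $y=Vx+ag$, let $\hat a=\min\{\norm{P_0y}/\sqrt d,s\}$ and return $T(y')$, where
\[
y'=(I-P_0)\bigl(y+\sqrt{s^2-\hat a^2}\,g'\bigr)+sP_0g'.
\]
Given $P_0y$, the vector $y'$ is Gaussian with mean $(I-P_0)Vx$ and covariance $s^2((1+u)(I-P_0)+P_0)$, where $u=(a^2-\hat a^2)/s^2$.

Let $t=\sqrt{\eps L/32}\ge2$. We have $|\EE\norm{P_0g}-\sqrt d|\le1$. Except with probability $2e^{-t^2/2}$, it follows that $|\hat a-a|\le s(2+t)/\sqrt d$. Then $|u|\le4t/\sqrt d$, so $mu^2\le L/2$ and $u^2\le1/2$. The likelihood ratio of the conditional law of $y'$ with respect to $\mathcal N(Vx,s^2I)$ has second moment
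\[
(1-u^2)^{-(m-d)/2}\exp(\norm{P_0Vx}^2/s^2)\le e^{1+mu^2}\le e^{1+L/2}.
\]
By Cauchy--Schwarz, $T(y')$ fails with conditional probability at most $(3e^{1-L/2})^{1/2}\le3e^{-L/4}$. Adding $2e^{-\eps L/64}$ gives the claim.
\end{proof}

\section{Error bounds}\label{sec:bounds}

We begin with variational reconstructions, where the role of $s(t)$ is easiest to see. We then prove the two parts of Theorem~\ref{thm:main}.

\subsection{Variational reconstructions}

\begin{theorem}\label{thm:var}
Suppose that $T_G$ is single-valued and $\Lambda$-Lipschitz. Fix $\xd$ and let
\[
\cE(s)=\EE\norm{T_G(V\xd+sg)-\xd}.
\]
Let $0<r\le B$ and $M\ge3\sqrt m\,B/r$, and run any method with $N$ calls. With probability at least $1-3M^{-N-2}$, every $h\in\{0,h_1,\dots,h_N,\hat x\}$ with $t=\norm{h-\xd}\le B$ satisfies
\begin{equation}\label{eq:var}
\Bigl|\,\norm{T_G(y(h))-\xd}-\cE(s(t))\Bigr|\le9\Lambda\,s(t\vee r)\sqrt{(N+2)\log M}.
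\end{equation}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:rep} with Lemma~\ref{lem:unif} for $f(v)=\norm{T_G(V\xd+v)-\xd}$, $s=s(r)$ and $\bar s=s(B)$. By \eqref{eq:scale}, $\bar s/s\le B/r$.
\end{proof}

Up to the right side of \eqref{eq:var}, the errors $t_k$ of \eqref{eq:dc} thus follow the scalar recursion $t_{k+1}=\cE(s(t_k))$. Likewise, if \eqref{eq:cp} or any other method returns an approximate fixed point $h$, then its error solves $t=\cE(s(t))$, up to the same term and the residual $\norm{h-T_G(y(h))}$. For $\delta=0$ and strongly convex $G$, the remainder is small relative to $t\vee r$ as soon as $\gamma_G\gg\nu^2N\log M$. In comparison, the convergence condition of~\cite{LS} requires $\gamma_G$ of order at least $\nu^2(m+n)$. Note that Theorem~\ref{thm:var} controls the errors and does not assert that the iterates converge.

Without noise, the true solution itself can be reached, even if $G$ is not strongly convex and $V$ is not injective. The next statement applies, for example, to $\ell^1$ and total variation constraints.

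\begin{corollary}\label{cor:cone}
Let $\delta=0$ and $\norm{\xd}\le B$, and let $G$ be the indicator function of a closed convex set $\mathcal C\ni\xd$. Suppose that $\norm{Ve}\ge\mu\norm e$ with $\mu>0$ on the cone $\mathcal T$ generated by $\mathcal C-\xd$. Put
\[
W=\EE\sup\{\scp g{Ve}:e\in\mathcal T,\ \norm{Ve}\le1\}.
\]
Let $r$ and $M$ be as in Theorem~\ref{thm:var}, and suppose that $\varrho=\nu\mu^{-1}\bigl(W+9\sqrt{(N+2)\log M}\bigr)<1$. Then, with probability at least $1-3M^{-N-2}$, the iterates \eqref{eq:dc} satisfy $\norm{x^k-\xd}\le(\varrho^kB)\vee r$ for all $k\le N$, for any measurable choice of minimizers.
\end{corollary}

\begin{proof}
The function $f(v)=\sup\{\scp v{Ve}:e\in\mathcal T,\ \norm{Ve}\le1\}$ is $1$-Lipschitz and positively homogeneous. For $e=T_G(V\xd+v)-\xd$, the optimality condition gives $\norm{Ve}^2\le\scp v{Ve}$, and so $\mu\norm e\le f(v)$. Applying Lemmas~\ref{lem:rep} and~\ref{lem:unif} to this $f$ gives $t_{k+1}\le\varrho\,(t_k\vee r)$ whenever $t_k\le B$. The claim follows by induction.
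\end{proof}

\subsection{The lower bound}

The key step is that a single observation of the matched problem can imitate a successful run of any method. It only has to guess about $N$ numbers. Likelihood ratios have been used for matrix-vector lower bounds before, see~\cite{SER}. The following theorem makes no assumption on $V$, on $N$ or on a signal class.

\begin{theorem}\label{thm:sim}
Let $0<\theta\le1$, $0<r\le B$ and $M=6mB/(\theta r)$. For every method with $N$ calls there is an estimator $T$ such that, for all $\norm{\xd}\le B$,
\[
\PP\bigl(\norm{T(V\xd+s(r)g)-\xd}\le(1+\theta)r\bigr)\ge M^{-2N-3}\,\PP(\norm{\hat x-\xd}\le r).
\]
\end{theorem}

\begin{proof}
Write $x=\xd$ and $s=s(r)$. We fix the internal randomness of the method, since the estimator can draw its own copy of it.

\emph{Normalization.} Append $N+1$ zero coordinates to $x$ and $N+1$ independent Gaussian columns to $Z$. Apply Gram--Schmidt to $h_1,\dots,h_N,\hat x$, and use a new appended coordinate vector whenever a vector lies in the span of its predecessors. This gives orthonormal vectors $u_1,\dots,u_{N+1}$ whose span contains $\hat x$. Put $z_j=Zu_j$. Since $V$ is known, $u_j$ is a function of $b,z_1,\dots,z_{j-1}$ that does not involve $x$. Define
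\[
\xi_j=\scp x{u_j},\qquad r_j^2=\norm x^2-\sum_{i\le j}\xi_i^2,\qquad s_j=s(r_j),\qquad d_j=b-Vx-\nu\sum_{i\le j}\xi_iz_i.
\]
If the method succeeds, then $r_{N+1}\le r$. Suppose for now that $\norm x>r$. Then success implies one of the events
\[
E_k=\{r_k>r\ge r_{k+1}\},\qquad0\le k\le N,
\]
and $E_k$ is determined by $(b,z_1,\dots,z_k)$.

\emph{The density of a run.} We claim that on $\{r_k>0\}$ the vector $(b,z_1,\dots,z_k)$ has the density
\begin{equation}\label{eq:dens}
p=\varphi_{s_k}(d_k)\prod_{j\le k}\varphi_1(z_j).
\end{equation}
For $k=0$ this is \eqref{eq:model}. Condition on $b,z_1,\dots,z_{j-1}$, and let $P$ project onto the complement of $u_1,\dots,u_{j-1}$. The pair $(ZP,w)$ then has its standard Gaussian law, conditioned on $\nu ZPx+\delta w=d_{j-1}$. Before this conditioning, the left side is the sum of $\nu\xi_jz_j$ and an independent Gaussian vector of level $s_j$. If $s_j>0$, Bayes' formula shows that $z_j$ has the conditional density $\varphi_1(z_j)\varphi_{s_j}(d_j)/\varphi_{s_{j-1}}(d_{j-1})$. These factors telescope to \eqref{eq:dens}.

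\emph{The estimator.} Let $\eta=\theta r/(m+1)$ and $a^2=1+1/m$. Let $\Xi$ be an $\eta$-net of the ball of radius $B$ in $\RR^{N+1}$, with $0\in\Xi$ and $|\Xi|\le(1+2B/\eta)^{N+1}\le M^{N+1}$. Given $y=Vx+sg$, the estimator draws
\[
k\in\{0,\dots,N\},\qquad\ell\in\{1,\dots,\lfloor M\rfloor\},\qquad\xi'\in\Xi
\]
independently and uniformly, and sets $s'=a^\ell s$. It draws independent $z_1,\dots,z_k\sim\mathcal N(0,a^2I)$ and forms the artificial data
\[
b=y+\sqrt{s'^2-s^2}\,g'+\nu\sum_{j\le k}\xi_j'z_j.
\]
From $(b,z_1,\dots,z_k)$ it computes $u_1,\dots,u_{k+1}$ as the method would. It returns $\sum_{j\le k+1}\xi_j'u_j$ with the appended coordinates removed. For fixed $(k,\ell,\xi')$, the artificial run has the density
\[
p'=\varphi_{s'}(d_k+v)\prod_{j\le k}\varphi_a(z_j),\qquad v=\nu\sum_{j\le k}(\xi_j-\xi_j')z_j.
\]
Here $\xi_j$ and $d_k$ are the same functions of $(b,z_1,\dots,z_k)$ as above.

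\emph{Comparison.} Fix a point of $E_k$. Choose $\xi'\in\Xi$ within $\eta$ of $(\xi_1,\dots,\xi_{k+1},0,\dots,0)$. With this guess, the squared error of the estimator is at most $r_{k+1}^2+\eta^2\le(1+\theta)^2r^2$. Since $s\le s_k\le sB/r$, we can also choose $\ell\le2+4m\log(B/r)\le M$ with $as_k\le s'\le a^2s_k$. Then $s'^2-s_k^2\ge s^2/m$. From $\nu r\le s$ we get $\norm v^2\le s^2(m+1)^{-2}\sum_j\norm{z_j}^2$. By Cauchy--Schwarz,
\[
\frac{\norm{d_k+v}^2}{s'^2}\le\frac{\norm{d_k}^2}{s_k^2}+\frac{\norm v^2}{s'^2-s_k^2}\le\frac{\norm{d_k}^2}{s_k^2}+\frac1{m+1}\sum_{j\le k}\norm{z_j}^2.
\]
The last term is cancelled by the larger variance of the $z_j$, because $\varphi_a(z)=a^{-m}\varphi_1(z)\,e^{\norm z^2/(2(m+1))}$. Therefore
\[
p'\ge(s_k/s')^ma^{-mk}p\ge e^{-1-N/2}p.
\]

So at every point of $E_k$, at least one guess $(\ell,\xi')$ gives an accurate output and has density at least $e^{-1-N/2}p$. Sum over the guesses and integrate over $E_k$. The estimator is accurate with probability at least
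\[
\frac{e^{-1-N/2}}{(N+1)M^{N+2}}\sum_{k=0}^N\PP(E_k)\ge M^{-2N-3}\,\PP(\norm{\hat x-x}\le r),
\]
where we used $M\ge6$. Finally, if $\norm x\le r$, then the guess $\xi'=0$ is accurate, and it has probability at least $M^{-N-1}$.
\end{proof}

For the rest of this section we fix
\[
\theta=\eps/10,\qquad s=s(r),\qquad L=5000\,\theta^{-2}N\log M.
\]
The values of $M$ in Theorems~\ref{thm:main} and~\ref{thm:sim} then agree. We choose $C$ so large that \eqref{eq:H} implies
\begin{equation}\label{eq:H2}
\Omega(34s\sqrt L/\theta)<\theta r.
\end{equation}
Thus Lemma~\ref{lem:boost} applies with $\eta=\theta r$ at every level up to $2s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that a method reaches accuracy $r$ with probability greater than $e^{-N}$ for every $\xd\in\cK$. By Theorem~\ref{thm:sim}, some estimator is $((1+\theta)r,e^{-L})$-accurate at level $s$. By Lemma~\ref{lem:boost}, some estimator is $((1+3\theta)r,1-3e^{-L})$-accurate at level $(1-\theta)s$. Projecting its output onto the ball of radius $B$ does not increase the error and bounds it by $2B$. Hence
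\[
\cR((1-\theta)s)\le(1+3\theta)r+2B\sqrt{3e^{-L}}\le(1+4\theta)r.
\]
By \eqref{eq:scale}, $\cR(s)\le\frac{1+4\theta}{1-\theta}r<(1+\eps)r$, contrary to the assumption.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first construct an estimator $T$ that is
\begin{equation}\label{eq:T}
((1-\theta)r,\ 1-5e^{-\eps L/64})\text{-accurate at every level in }[0,(1+\theta)s].
\end{equation}
If $L>m$, let $T(y)$ minimize $\norm{Vx-y}$ over $\cK$. Except with probability $e^{-L}$ we have $\norm g\le\sqrt m+\sqrt{2L}$. Then $\norm{V(T(y)-x)}\le6s\sqrt L$, and the error is less than $\theta r$ by \eqref{eq:H2}.

Let now $L\le m$, and put $s_+=\frac{1+\theta}{1-\theta}s\le(1+3\theta)s$. By \eqref{eq:scale}, $\cR(s_+)\le(1-7\theta)r$. So some estimator has mean error at most $(1-6\theta)r$ on $\cK$ at level $s_+$. By Markov's inequality it is $((1-3\theta)r,3\theta)$-accurate, and $3\theta\ge e^{-L}$. Lemma~\ref{lem:boost} gives an estimator that is $((1-\theta)r,1-3e^{-L})$-accurate at level $(1+\theta)s$. Lemma~\ref{lem:level} and \eqref{eq:red} now give \eqref{eq:T}.

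The method is a rescaled defect correction. Put $\bar t_k=((1-\theta)^kB)\vee r$ and $\lambda_k=\bar t_k/r\ge1$, and iterate
\[
x^0=0,\qquad x^{k+1}=\lambda_kT\bigl(y(x^k)/\lambda_k+\sqrt\theta\,s\,g_k\bigr),\qquad k=0,\dots,N-1,
\]
with fresh randomness in each step. We show that $\norm{x^k-\xd}\le\bar t_k$ for all $k\le N$ with high probability. This holds for $k=0$, and $\bar t_N=r$ by the assumption on $N$.

Fix $k$ and let $x=\xd/\lambda_k\in\cK$. Define the deterministic function
\[
\pi_k(v)=\PP\bigl(\norm{T(Vx+v+\sqrt\theta\,s\,g')-x}>(1-\theta)r\bigr).
\]
Let $v_k=y(x^k)/\lambda_k-Vx$. Given everything before step $k$, the event $\norm{x^{k+1}-\xd}>(1-\theta)\bar t_k$ has probability $\pi_k(v_k)$. If $\norm{x^k-\xd}\le\bar t_k$, then Lemma~\ref{lem:rep} and \eqref{eq:scale} give $v_k=\Gamma\alpha$ with $\norm\alpha\le s$.

We may assume $\pi_k\not\equiv0$. By Lemma~\ref{lem:smooth}, $H_k=\sqrt{2\log(1/\pi_k)}$ is $1/(\sqrt\theta s)$-Lipschitz. For $a\le s$, \eqref{eq:T} gives $\EE\pi_k(ag)\le5e^{-\eps L/64}$. Thus $\pi_k(ag)\le10e^{-\eps L/64}$ with probability at least $1/2$. With $K=N+2\le3N$, we obtain
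\[
\EE H_k(ag)\ge\tfrac12\sqrt{\eps L/32-2\log10}\ge11\sqrt{K\log(M)/\theta}.
\]
Apply Lemma~\ref{lem:unif} to $H_k$ with $\bar s=s$. Except with probability $3M^{-K}$, all $\norm\alpha\le s$ satisfy $H_k(\Gamma\alpha)\ge2\sqrt{K\log M}$, and hence $\pi_k(\Gamma\alpha)\le M^{-K}$.

Since $(1-\theta)\bar t_k\le\bar t_{k+1}$, the error bound is first violated at index $k+1$ with probability at most $4M^{-K}$. The total failure probability is at most $4NM^{-N-2}\le e^{-N}$.
\end{proof}

\section{Examples}\label{sec:examples}

We solve \eqref{eq:law} for two ellipsoids, with $\delta=0$ and injective $V$. The whole error is then due to the missing adjoint; compare Example~\ref{ex:adjoint}. The lower bounds come from Theorem~\ref{thm:main}(a). The upper bounds come from Theorem~\ref{thm:var} with a quadratic penalty, so \eqref{eq:red} is not needed.

In the singular basis of $V$, the matched problem consists of observing each $x_i$ with independent Gaussian noise of level $e_i=s/\varsigma_i$, where $\varsigma_i$ are the singular values. Let $\cK=\{x:\sum a_i^2x_i^2\le1\}$. We use Pinsker's theorem~\cite{Pi,Ca} in the following form. Let $\ell_i=(1-\mu a_i)_+$, where $\mu>0$ solves $\sum e_i^2a_i\ell_i=\mu$. Then
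\begin{equation}\label{eq:pinsker}
\cR(s)^2=(1+o(1))\sum_ie_i^2\ell_i\qquad\text{whenever}\qquad\frac{\max\{e_i^2:\ell_i>0\}}{\sum_ie_i^2\ell_i(1-\ell_i)}\to0.
\end{equation}
Any filter with weights $\ell_i\in[0,1]$ is the map $T_G$ for $G(x)=\frac12\sum\varsigma_i^2(\ell_i^{-1}-1)x_i^2$, where $\ell_i=0$ stands for the constraint $x_i=0$.

\subsection{Least squares problems}\label{sec:quad}

Let $\cK$ be the unit ball, and put
\[
\kappa=\nu\norm{V^+}_F,\qquad D=\norm{V^+}_F^2/\norm{V^+}^2.
\]
Consider a sequence of problems with fixed $\kappa\ne1$ and $D/\log m\to\infty$. We claim that the error floor is
\[
r_*=\sqrt{(1-\kappa^{-2})_+}.
\]
More precisely, every fixed accuracy $r>r_*$ is reached with $O(1)$ calls and probability tending to one. For fixed $r<r_*$, the conclusion of Theorem~\ref{thm:main}(a) eventually holds for all $N=o(D/\log m)$.

Indeed, \eqref{eq:pinsker} gives $\cR(\nu r)^{-2}\to1+(\kappa r)^{-2}$, and this limit is smaller than $r^{-2}$ for $r<r_*$. Condition \eqref{eq:H} follows from $\Omega(t)\le t\norm{V^+}$ and $\nu\norm{V^+}=\kappa D^{-1/2}$. For the upper bound, use \eqref{eq:dc} with $T_G=cV^+$ and $c=\min\{1,\kappa^{-2}\}$. Theorem~\ref{thm:var} gives
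\[
t_{k+1}\le\sqrt{(1-c)^2+c^2\kappa^2t_k^2}+o(1)\,(t_k\vee r),
\]
and the square root is a contraction in $t_k$ with fixed point $r_*$.

The threshold for recovery is thus $\nu\norm{V^+}_F=1$. As a special case, let $(A_{ij},V^0_{ij})$ be independent pairs of standard Gaussians with correlation $\rho\in(0,1)$, and let $m/n>1$ be fixed. This is an overdetermined Gaussian version of the first experiment in~\cite{LS}. Given $V^0$, model \eqref{eq:model} holds with $V=\rho V^0$ and $\nu^2=1-\rho^2$. Here $D$ is of order $n$ and $\norm{(V^0)^+}_F^2\to n/(m-n)$ in probability. The threshold becomes $\rho^2m=n$, compared with $m=n$ for the true adjoint.

\subsection{Mildly ill-posed problems}

Let $\varsigma_i=i^{-p}$ and $a_i=i^\beta$ for $i\le n$, with fixed $p\ge0$ and $\beta>0$. The exponent $p=1/4$ matches the decay of the singular values of the two-dimensional Radon transform~\cite{Na}. Put $q=2p+1$ and
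\[
D=\Bigl(\frac{q(q+\beta)}{\beta\nu^2}\Bigr)^{1/q},\qquad r_*=\sqrt{1+2\beta/q}\;D^{-\beta}.
\]
Let $\nu\to0$ with $n/D\to\infty$ and $n\le m\le\nu^{-O(1)}$, and fix $0<\eta<1$. Then accuracy $(1+\eta)r_*$ is reached with $O(\log(1/\nu))$ calls and probability tending to one. For $r=(1-\eta)r_*$, the conclusion of Theorem~\ref{thm:main}(a) eventually holds for all $N=o(D/\log(1/\nu))$.

To see this, write $\mu=d^{-\beta}$ and replace the sums in Pinsker's theorem by integrals. This gives
\[
s^2d^{\,q+2\beta}\sim\frac{(q+\beta)(q+2\beta)}\beta,\qquad\cR(s)^2\sim\frac{\beta\,s^2d^{\,q}}{q(q+\beta)}.
\]
Hence $\cR(\nu\lambda r_*)\sim\lambda^{2\beta/(2\beta+q)}r_*$ for fixed $\lambda>0$. For $\lambda<1$ this exceeds $\lambda r_*$ by a fixed factor. H\"older's inequality gives $\Omega(t)\le2t^{\beta/(\beta+p)}$, and $\nu r_*$ is of order $D^{-p-\beta-1/2}$. So \eqref{eq:H} holds when $N\log M=o(D)$, which proves the lower bound.

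For the upper bound, use \eqref{eq:dc} with the filter $\ell_i=(1-(i/D)^\beta)_+$. Its bias on $\cK$ is at most $D^{-\beta}$. Moreover $\nu\norm{T_G}=O(D^{-1/2})$ and $\nu^2\norm{T_G}_F^2\to\chi=2\beta/(q+2\beta)<1$. Since $D^{-2\beta}=(1-\chi)r_*^2$, Theorem~\ref{thm:var} gives
\[
t_{k+1}\le\sqrt{(1-\chi)r_*^2+\chi t_k^2}+o(1)\,(t_k\vee r_*).
\]
The errors therefore decrease geometrically until they are below $(1+\eta)r_*$, and they stay there.

The floor has order $\nu^{2\beta/(2p+1)}$. Treating the whole mismatch as noise gives only $\cR(\nu)$, which has the larger order $\nu^{2\beta/(2\beta+2p+1)}$ familiar from~\cite{EK,HR}. The optimal penalty has $\gamma_G=O(\nu^2D)$, while $\norm{A-V}^2$ is of order $\nu^2m$. It therefore lies far outside the range $\gamma_G>2\norm{A-V}^2$.

\section{Conclusion}\label{sec:concl}

Under the hypotheses of Theorem~\ref{thm:main}, reconstruction with a Gaussian adjoint mismatch is as hard as the matched problem at noise level $\sqrt{\delta^2+\nu^2r^2}$, where $r$ is the target accuracy. The accurate operator has to be evaluated only logarithmically often, and all other work can be done with the surrogate. In our examples, the defect correction that shares its fixed points with the mismatched Chambolle--Pock method is asymptotically optimal, including the constant.

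Three questions remain. We do not know whether \eqref{eq:red} can be dropped for general signal classes. We have not shown that the single-loop iteration \eqref{eq:cp} converges beyond the known conditions. Finally, the mismatch between actual projector implementations is structured. Part (a) still limits every method that has to work for all $A$ with $\norm{A-V}\le2\nu(\sqrt m+\sqrt n)$, but our upper bounds rely on the Gaussian model.

\begin{thebibliography}{99}\small

\bibitem{ASH} A. Arjas, M. J. Sillanp\"a\"a, A. Hauptmann, Sequential model correction for nonlinear inverse problems, SIAM J. Imaging Sci. 16 (2023).

\bibitem{BM} M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{Bo} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys. 325 (2014).

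\bibitem{CDSS} D. Calvetti, M. Dunlop, E. Somersalo, A. Stuart, Iterative updating of model error for Bayesian inversion, Inverse Problems 34 (2018).

\bibitem{Ca} L. Cavalier, Nonparametric statistical inverse problems, Inverse Problems 24 (2008).

\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, Proc. COLT (2020).

\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011).

\bibitem{CCPS} E. Chouzenoux, A. Contreras, J.-C. Pesquet, M. Savanier, Convergence results for primal-dual algorithms in the presence of adjoint mismatch, SIAM J. Imaging Sci. 16 (2023).

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

\bibitem{Do} D. L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994).

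\bibitem{DJM} D. L. Donoho, I. Johnstone, A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{EK} S. Efromovich, V. Koltchinskii, On inverse problems with unknown operators, IEEE Trans. Inform. Theory 47 (2001).

\bibitem{EH} T. Elfving, P. C. Hansen, Unmatched projector/backprojector pairs: perturbation and convergence analysis, SIAM J. Sci. Comput. 40 (2018).

\bibitem{HHT} D. Halikias, M. E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335 (2026).

\bibitem{HR} M. Hoffmann, M. Rei\ss, Nonlinear estimation for linear inverse problems with error in the operator, Ann. Statist. 36 (2008).

\bibitem{KS} J. Kaipio, E. Somersalo, Statistical inverse problems: discretization, model reduction and inverse crimes, J. Comput. Appl. Math. 198 (2007).

\bibitem{LS} D. A. Lorenz, F. Schneppe, Chambolle--Pock's primal-dual method with mismatched adjoint, arXiv:2201.04928 (2022).

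\bibitem{MW} A. Montanari, Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101 (2022).

\bibitem{NS} E. Naldi, F. Schneppe, The influence of an adjoint mismatch on the primal-dual Douglas--Rachford method, arXiv:2503.24141 (2025).

\bibitem{Na} F. Natterer, The Mathematics of Computerized Tomography, SIAM (2001).

\bibitem{Ne} A. Nemirovski, Topics in non-parametric statistics, Lecture Notes in Math. 1738, Springer (2000).

\bibitem{PR} J.-C. Pesquet, F. Rold\'an, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687 (2026).

\bibitem{Pi} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems Inform. Transmission 16 (1980).

\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC (2018).

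\bibitem{St} H. J. Stetter, The defect correction principle and discretization methods, Numer. Math. 29 (1978).

\bibitem{ZG} G. L. Zeng, G. T. Gullberg, Unmatched projector/backprojector pairs in an iterative reconstruction algorithm, IEEE Trans. Med. Imaging 19 (2000).

\end{thebibliography}
\end{document}
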